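\documentclass[a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\fq}{{\mathbb F}_q}
\newcommand{\fp}{{\mathbb F}_p}
\newcommand{\gbinom}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}_q}
\newcommand{\Rcc}{R_{\rm cc}}
\newcommand{\cS}{{\cal S}}
\newcommand{\cE}{{\cal E}}
\newcommand{\Ex}{{\mathbb E}}
\newcommand{\qn}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{A Threshold for Clique Cover Delivery in Coded Caching via Projective Geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In Krishnan's projective geometry caching scheme, the $K$ users are the $t$-dimensional subspaces of $\fq^k$, the subfiles are the $(m+t)$-dimensional subspaces, and a user misses the subfiles that contain it. We ask for the least rate of a clique cover delivery with these caches, or equivalently for the strong chromatic index of the subspace inclusion graph. For fixed $q,t$ and growing $k$, the answer has a threshold at $m=k/2$. If $m\le k/2-k^{3/4}\ln k$, the least rate is $1+o(1)$ times the uncached fraction, which is asymptotically optimal among all schemes with the same cache size. If $(m-k/2)/\sqrt k\to\infty$, this ratio tends to infinity. For every $m$ the least clique cover rate is $K^{1-\rho-h_p(\rho)+o(1)}$, where $\rho=(k-m-t)/k$ and $h_p$ is an entropy function depending only on the characteristic $p$. In particular, for constant $k-2m$ the rate falls from the known $\Theta(1)$ to $K^{-1/2+o(1)}$, with the same caches and the same subpacketization. The delivery schemes are obtained probabilistically.
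\end{abstract}

\section{Introduction}
A server that broadcasts to users with local storage can make one transmission useful to many of them. In the model of \cite{MaN}, the server holds $N$ files, and each of $K$ users stores the equivalent of $M$ files before its demand is known. Every file is cut into $F$ subfiles, and $F$ is called the \textit{subpacketization}. The \textit{rate} $R$ is the length of the broadcast, measured in files. No scheme has rate below the \textit{uncached fraction} $1-\frac MN$, which is the cost of serving one user \cite[Theorem 2]{MaN}.

The scheme of \cite{MaN} has a small rate but a very large $F$. Many constructions reduce $F$, for instance through placement delivery arrays \cite{YCTC}, hypergraphs \cite{SZG}, strong edge colorings \cite{YTCC} and Ruzsa--Szemer\'edi graphs \cite{AMS,STD}. All of these use \textit{clique cover delivery}: each transmission is a sum of subfiles, and each intended user knows every summand except its own.

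Krishnan \cite{Kri} described such schemes through line graphs and gave a construction from projective geometry. Its users and subfiles are the subspaces of $\fq^k$ of dimensions $t$ and $m+t$. Fix $q$ and $t$, and put $\rho=(k-m-t)/k$. The uncached fraction is then $\Theta(K^{-\rho})$, and the clique cover of \cite{Kri} has rate $\Theta(K^{1-2\rho})$. The main regime of \cite{Kri} is that of constant $k-2m$, where these two quantities are $\Theta(1/\sqrt K)$ and $\Theta(1)$. The later paper \cite{CKSB} reports the same asymptotics for this construction (Scheme A there), and obtains its other schemes by changing the caches.

This leaves a factor $\Theta(K^{1-\rho})$ between the achieved rate and the lower bound. We ask how much of it is forced by the caches: \textit{what is the rate $\Rcc$ of the best clique cover for this caching scheme?} We know of no earlier work on this question. The closest work in finite geometry is that of Hunter, Pohoata, Verstraete and Zhang \cite{HPVZ} on induced matchings between points and lines or hyperplanes. There the dimension is fixed and the field grows, whereas here the field is fixed and the dimension grows.

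\begin{table*}
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|c|c|c|}
\hline
Range of $m$ & Rate in \cite{Kri} & Best clique cover rate $\Rcc$ & Proved in\\
\hline
$1\le m\le k-t$ & $\Theta(K^{1-2\rho})$ & $K^{1-\rho-h_p(\rho)+o(1)}$ & Theorems \ref{converse} and \ref{exponent}\\
\hline
$m\le \frac k2-k^{3/4}\ln k$ & $\Theta(q^{mt})(1-\frac MN)$ & $(1+o(1))(1-\frac MN)$ & Theorem \ref{below}\\
\hline
$k-2m$ constant & $\Theta(1)$ & $K^{-1/2+o(1)}$ & Section \ref{analysis}\\
\hline
$k-2m$ constant, $q=2$, $t=1$ & $\Theta(1)$ & $O(K^{-1/2}\log\log K)$ & Proposition \ref{binary}\\
\hline
$m\ge \frac k2$ & $\Theta(q^{mt})(1-\frac MN)$ & at least $q^{-t^2}e^{2(m-k/2)^2/k}(1-\frac MN)$ & Theorem \ref{converse}\\
\hline
\end{tabular}
\caption{Rates for the caching scheme of \cite{Kri}, with $q,t$ fixed and $k\to\infty$. The function $h_p$ is given in Definition \ref{hp}.}
\label{tab1}
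\end{table*}

Our results are collected in Table \ref{tab1}, and the paper is organized as follows. Section \ref{model} recalls the caching scheme. Section \ref{lower} bounds $\Rcc$ from below by a standard polynomial argument. Section \ref{tangents} shows how suitable sets of users yield clique covers, and Section \ref{constructions} constructs such sets. This gives our two main results.
\begin{itemize}
\item The polynomial bound is attained up to a factor $K^{o(1)}$, for all fixed $q,t$ and all $m$ (Theorem \ref{exponent}).
\item If $m\le k/2-k^{3/4}\ln k$, all $K$ users can be served at $1+o(1)$ times the cost of serving one (Theorem \ref{below}).
\end{itemize}
Section \ref{analysis} compares the rates with those of \cite{Kri}, and Section \ref{conclusion} lists what remains open. Our results concern this particular caching scheme. We do not claim the best tradeoff over all caching schemes; for instance, that of \cite{STD} has much smaller subpacketization.

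\textit{Notations and Terminology:} We write $[n]=\{1,\dots,n\}$, and call a subspace of dimension $d$ a $d$-space. The prime power $q$, its characteristic $p$ and the integer $t\ge1$ are fixed, and $s$ is defined by $q^t=p^s$. Implied constants may depend on $q$ and $t$ but not on $k$ or $m$, and $k$ is assumed large. The number $\gbinom ab$ of $b$-spaces in $\fq^a$ lies between $q^{b(a-b)}$ and $4q^{b(a-b)}$. The \textit{weight} of a vector is its number of nonzero entries.

\section{Projective Geometry based Caching and Delivery following \cite{Kri}}
\label{model}
Let $1\le m\le k-t$, $r=k-m-t$ and $\rho=r/k$. The users are the $t$-spaces $V$ of $\fq^k$, and the subfiles of each file are indexed by the $(m+t)$-spaces $X$. User $V$ stores subfile $X$ of every file unless $V\subseteq X$. Let $B$ be the bipartite graph whose edges are the pairs $(V,X)$ with $V\subseteq X$. It has $K=\gbinom kt$ user vertices, each of degree $D=\gbinom{k-t}m$, and $F=\gbinom k{m+t}$ subfile vertices. Thus
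\begin{equation}
\label{params}
q^{-t^2}p^{sk}\le K\le 4p^{sk},\quad 1-\frac MN=\frac DF=\Theta(K^{-\rho}).
\end{equation}

Edges $(V_i,X_i)$ form an \textit{induced matching} if $V_i\subseteq X_j$ holds only for $i=j$. These are the cliques in the complement of the square of the line graph of $B$. Given an induced matching, the server sends the sum over $i$ of subfile $X_i$ of the file demanded by $V_i$. Each $V_i$ cancels the other summands using its cache. A cover of the edges by induced matchings therefore meets all demands \cite{YTCC,Kri}.

Let $\chi$ be the least size of such a cover, that is, the strong chromatic index of $B$. Let $\nu$ be the largest size of an induced matching. Then $\Rcc=\chi/F$, and
\begin{equation}
\label{basic}
\frac{\Rcc}{1-M/N}=\frac\chi D\ge\frac K\nu\ge1 .
\end{equation}
The cover in \cite{Kri} uses induced matchings of size $\gbinom{k-m}t=\Theta(K^\rho)$.

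\begin{example}
\label{ex1}
Let $q=2$ and $t=1$. Match each vector of weight $m+1$ with the coordinate subspace on its support. This gives an induced matching of size $\binom k{m+1}$. For $k=6$ and $m=3$ it serves $15$ users, where a transmission of \cite{Kri} serves $7$.
\end{example}

\section{Lower Bound on the Rate of Clique Cover Delivery}
\label{lower}
\begin{definition}
\label{hp}
For $0\le\rho\le1$, let $h_p(\rho)$ be the largest base-$p$ entropy of a distribution on $\{0,\dots,p-1\}$ with mean at most $\rho(p-1)$.
\end{definition}
The function $h_p$ is continuous and concave, with $h_p(0)=0$ and $h_p(\rho)=1$ for $\rho\ge\frac12$. On $[0,\frac12]$, $h_2$ is the binary entropy. If $\rho\le\frac12$, a distribution as in Definition \ref{hp} has total variation distance at least $\frac12-\rho$ from the uniform one. Pinsker's inequality then gives
\begin{equation}
\label{pinsker}
(1-h_p(\rho))\ln p\ge2(\tfrac12-\rho)^2 .
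\end{equation}

The next proof is the usual linear independence argument, which has been applied to ovoids \cite{BlM} and to Nikodym sets \cite{GKS}.

\begin{theorem}
\label{converse}
For all $m$ we have $\nu\le p^{skh_p(\rho)}$, and hence
\[
\frac{\Rcc}{1-M/N}\ge q^{-t^2}p^{sk(1-h_p(\rho))}.
\]
If $m\ge k/2$, the right side is at least $q^{-t^2}e^{2s(m-k/2)^2/k}$.
\end{theorem}
\begin{IEEEproof}
Let $\{(V_i,X_i)\}$ be an induced matching, and let $x_i$ be a $k\times t$ matrix with column space $V_i$. Identify $\fq^{k\times t}$ with $\fp^{sk}$. The matrices with all columns in $X_i$ are the common zeros of $sr$ linear forms $\lambda_{i,1},\dots,\lambda_{i,sr}$ over $\fp$. The function $f_i=\prod_l(1-\lambda_{i,l}^{p-1})$ equals $1$ at $x_i$ and $0$ at $x_j$ for $j\ne i$, so the $f_i$ are linearly independent.

Each $f_i$ is a combination of monomials with exponents at most $p-1$ and total degree at most $sr(p-1)$. Pick such a monomial uniformly at random. The average of the distributions of its $sk$ exponents has mean at most $\rho(p-1)$. By subadditivity and concavity of entropy, there are at most $p^{skh_p(\rho)}$ such monomials. The other claims follow from (\ref{params}), (\ref{basic}) and (\ref{pinsker}).
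\end{IEEEproof}

\section{Tangent Subfiles and Clique Covers}
\label{tangents}
In this section we reduce the design of a whole delivery scheme to the choice of one set of users. The first reduction is the standard covering argument.

\begin{lemma}
\label{cover}
$\chi\le\frac{KD}{\nu}\ln(KD)+1=O(k^2)\frac{KD}\nu$.
\end{lemma}
\begin{IEEEproof}
The group $GL_k(\fq)$ acts transitively on the edges of $B$. Take $T$ independent random images of a largest induced matching. The expected number of uncovered edges is at most $KDe^{-T\nu/(KD)}$. This is below $1$ when $T>\frac{KD}\nu\ln(KD)$.
\end{IEEEproof}

The factor $k^2$ can be removed if every user has a choice of subfiles in each transmission.

\begin{definition}
Let $\cS$ be a set of users. A subfile $X$ is \textit{tangent} to $\cS$ at $V$ if $V$ is the only member of $\cS$ contained in $X$. We call $\cS$ a \textit{$(\sigma,\alpha,b)$-tangent set} if $|\cS|\ge\sigma K$ and every $V\in\cS$ lies in an $(m+t+b)$-space $W_V$ with the following property: at least a fraction $1-\alpha$ of the subfiles $X$ with $V\subseteq X\subseteq W_V$ are tangent to $\cS$ at $V$.
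\end{definition}
Choosing one tangent at each of several members of $\cS$ gives an induced matching. We also need the following form of the known spectral gap of subspace inclusion.

\begin{lemma}
\label{variance}
Let $\Omega$ consist of a fraction $\eta$ of the $m$-spaces of $\fq^n$, where $n\ge m+b$. Let $W$ be a uniformly random $(m+b)$-space, and let $Z$ be the fraction of the $m$-spaces of $W$ that belong to $\Omega$. Then $\Ex Z^2\le\eta^2+q^{-b}\eta$.
\end{lemma}
\begin{IEEEproof}
The proof is given in Appendix \ref{appvar}.
\end{IEEEproof}

\begin{theorem}
\label{efficient}
If there is a $(\sigma,\alpha,b)$-tangent set with $\sigma>0$, $\alpha<1$ and $b\ge2$, then
\[
\frac{\Rcc}{1-M/N}\le\frac{1+O(k^2q^{-b/2})}{\sigma(1-\alpha)^2}.
\]
\end{theorem}
\begin{IEEEproof}
Let $\cS$ be the set, and put $\lambda=q^{-b}$ and $\sigma'=\sigma(1-\alpha)^2$. Since $D\ge\gbinom{m+b}m\ge q^b$, we have $\lambda D\ge1$.

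We cover the edges in rounds. In each round we draw a fresh uniform $\phi\in GL_k(\fq)$. Every $V\in\phi\cS$ that has an uncovered edge $(V,X)$ with $X$ tangent to $\phi\cS$ at $V$ selects the first such edge in a fixed order. The selected edges form an induced matching.

Fix a user $V$, and suppose that $i=\eta D>0$ of its edges are uncovered at the start of a round. With probability at least $\sigma$, the user $V_0=\phi^{-1}V$ lies in $\cS$. Condition on such a $V_0$. Then $\phi$ induces a uniformly random isomorphism from $\fq^k/V_0$ to $\fq^k/V$. Among the subfiles $X$ between $V_0$ and $W_{V_0}$, let $Z$ be the fraction for which $(V,\phi X)$ is uncovered. Let $Z'\le Z$ be the fraction for which $X$ is also tangent to $\cS$ at $V_0$.

Each $\phi X$ is uniform among the subfiles containing $V$, so $\Ex Z'\ge(1-\alpha)\eta$. Lemma \ref{variance}, applied in $\fq^k/V$, and the Cauchy--Schwarz inequality give
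\[
\Pr(Z'>0)\ge\frac{(\Ex Z')^2}{\Ex Z^2}\ge(1-\alpha)^2\frac\eta{\eta+\lambda}.
\]
So, whatever the past, $V$ selects an edge with probability at least $\xi_i=\sigma'i/(i+\lambda D)$.

Let $T_V$ be the number of rounds until all edges at $V$ are covered, and let $\zeta=\sigma'/(2D\sqrt\lambda)$. As $\xi_i\ge\sigma'/(2\lambda D)$, we have $\zeta/\xi_i\le\sqrt\lambda\le\frac12$. Given the past, the waiting time $G$ from one selection by $V$ to the next is geometric with some parameter $\xi\ge\xi_i$. Hence
\[
\Ex e^{\zeta G}=\frac{\xi}{e^{-\zeta}-1+\xi}\le\frac1{1-\zeta/\xi_i}\le e^{(1+\sqrt\lambda)\zeta/\xi_i}.
\]
Multiply these bounds over $i\in[D]$ and apply Markov's inequality. We get $\Pr(T_V>T)\le1/(2K)$ for
\begin{align*}
T&=(1+\sqrt\lambda)\sum_{i=1}^D\frac1{\xi_i}+\frac{\ln 2K}\zeta\\
&\le\frac D{\sigma'}\Big[(1+\sqrt\lambda)\big(1+\lambda\ln(eD)\big)+2\sqrt\lambda\ln2K\Big].
\end{align*}
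With positive probability all users finish within $T$ rounds, so $\chi\le T$. The bracket is $1+O(k^2\sqrt\lambda)$.
\end{IEEEproof}

\section{Constructions of Delivery Schemes}
\label{constructions}
We use the following coordinates. Write $\fq^k=\fq^j\oplus\fq^n$ with $j\ge t$. For each $t$-space $P$ of $\fq^j$, fix a $j\times t$ matrix $A_P$ with column space $P$. For $x\in\fq^{n\times t}$, let $V(P,x)$ be the column space of $A_P$ stacked on top of $x$. This lists, once each, the users that meet $\fq^n$ trivially. If $C$ is an $m$-space of $\fq^n$, then $V(P,x)\oplus C$ is a subfile. Projecting to $\fq^j$ shows that
\begin{multline}
\label{contain}
V(P',y)\subseteq V(P,x)\oplus C\iff\\ P'=P\text{ and all columns of }y-x\text{ lie in }C .
\end{multline}

\subsection{Attaining the Exponent of the Lower Bound}
We first treat points over the prime field (Lemmas \ref{partitions} and \ref{prime}). We then pass to arbitrary $q$ and $t$ (Lemma \ref{align}).

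The next lemma plays the part that the theorem of Norin \cite{Nor} and Pebody \cite{Peb} plays in \cite{KSS}, where a polynomial bound for sum-free sets is shown to be tight. It is much easier than their theorem, and is a fractional form of a partition problem studied in \cite{StS}. For an integer partition $\beta$, let $\mu_a(\beta)$ be the number of its parts equal to $a$.

\begin{lemma}
\label{partitions}
Let $\pi_1\ge\dots\ge\pi_d\ge0$. There are weights $\omega_\beta\ge0$ on the partitions $\beta$ of $d$ such that $\sum_\beta\omega_\beta\mu_a(\beta)=\pi_a$ for all $a\in[d]$.
\end{lemma}
\begin{IEEEproof}
The proof is given in Appendix \ref{apppart}.
\end{IEEEproof}

We now generalize Example \ref{ex1}. The support of a vector is split into groups with sum $p-1$, and each group gives one equation. Other solutions of these equations are excluded by Behrend's device of working on a sphere \cite{Beh}. The centre of the sphere varies slowly along the coordinates, which allows a group to contain unequal entries.

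\begin{lemma}
\label{prime}
For $n\ge2$ and $0\le\rho\le1$ there is a set $S\subseteq\fp^n$ with
\[
\log_p|S|\ge nh_p(\rho)-O(\sqrt{n\log n}),
\]
uniformly in $\rho$, that has the following property. For each $x\in S$ there is a matrix $H_x$ over $\fp$ with at most $\rho n$ rows such that $H_x(y-x)\ne0$ for all $y\in S\setminus\{x\}$.
\end{lemma}
\begin{IEEEproof}
We may assume that $n$ is large. We regard the elements of $\fp$ as the integers $0,\dots,p-1$. Let $(\pi_0,\dots,\pi_{p-1})$ attain $h_p(\rho)$. We may take it non-increasing, since sorting it keeps the entropy and does not raise the mean. Apply Lemma \ref{partitions} with $d=p-1$. Since $(p-1)\sum_\beta\omega_\beta=\sum_aa\pi_a$, we have $\sum_\beta\omega_\beta\le\rho$.

\textit{The set.} Let $L=\lceil\sqrt{n/\ln n}\,\rceil$ and $w=\lfloor n/L\rfloor$. Take $L$ disjoint sets of $w$ coordinates, called levels $1,\dots,L$, and let $\theta_i$ be the level of coordinate $i$. All our vectors vanish on the remaining coordinates, which we ignore.

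Form a list with $\lfloor\omega_\beta w\rfloor$ copies of $(\ell,\beta)$ for each partition $\beta$ of $p-1$ and each integer $\ell$ with $0\le\ell\le L-p+1$. For each part $a$ of $\beta$, the item $(\ell,\beta)$ calls for one entry $a$ on level $\ell+a$. Let $n_{\theta,a}$ be the total number of entries $a\ne0$ called for on level $\theta$. Then $n_{\theta,a}\le\pi_aw$, so the entries fit. On all but at most $2p$ levels, $n_{\theta,a}=\pi_aw-O(1)$ for every $a\neq0$.

Let $S$ consist of the vectors with exactly $n_{\theta,a}$ entries $a$ on level $\theta$, for all $\theta$ and all $a\ne0$. The entropy estimate for multinomial coefficients gives
\[
\log_p|S|\ge(L-2p)\big(wh_p(\rho)-O(\log n)\big).
\]
This is $nh_p(\rho)-O(n/L+L\log n)$, as required.

\textit{The equations.} Let $x\in S$. Its support can be partitioned into groups, one for each item $(\ell,\beta)$ of the list, so that the entries in the group are the parts of $\beta$ and $\theta_i-x_i=\ell$ throughout the group. Let the rows of $H_x$ be the indicator vectors of the groups. There are at most $Lw\sum_\beta\omega_\beta\le\rho n$ rows.

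Suppose $y\in S$ and $H_x(y-x)=0$. On each group the integer sum of the $y_i$ is congruent to $p-1$ modulo $p$, so it is at least $p-1$. But $x$ and $y$ have the same total sum, which is $p-1$ times the number of groups. So $y$ sums to exactly $p-1$ on each group and vanishes outside the groups. As $\theta_i-x_i$ is constant on each group, $\sum_i(\theta_i-x_i)(y_i-x_i)=0$. Therefore
\[
\sum_i(\theta_i-y_i)^2=\sum_i(\theta_i-x_i)^2+\sum_i(y_i-x_i)^2 .
\]
The first two sums are equal, because they depend only on the numbers $n_{\theta,a}$. Hence $y=x$.
\end{IEEEproof}

For general $q$ and $t$, a user is described by $s$ vectors over $\fp$. Each of them needs its own matrix from Lemma \ref{prime}, yet one system of equations must serve them all. Stacking the matrices would take $s$ times too many equations. Instead we add shifted copies of them along a large grid, so that the extra equations occur only at its boundary. This use of shifts is in the spirit of asymptotic interference alignment \cite{CaJ}.

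\begin{lemma}
\label{align}
Let $S\subseteq\fp^w$. Suppose each $a\in S$ has an $r_1\times w$ matrix $H_a$ over $\fp$ with $H_a(a'-a)\ne0$ for all $a'\in S\setminus\{a\}$. If $L$ is a positive integer with $L^2w\le k-t$ and $(L+s^2)^2r_1\le r$, then $\nu\ge|S|^{sL^2}$.
\end{lemma}
\begin{IEEEproof}
Take $j=t$ and $n=k-t$, so that there is only one $P$. Expanding the entries of each column in a basis of $\fq$ over $\fp$ identifies $x\in\fq^{n\times t}$ with $s$ vectors $x^1,\dots,x^s\in\fp^n$. Choose $L^2$ disjoint blocks of $w$ coordinates, indexed by $z\in[L]^2$, and write $v_z$ for block $z$ of a vector $v$. Let $S^*$ be the set of $x$ that vanish outside the blocks and have $x^c_z\in S$ for all $c$ and $z$. Then $|S^*|=|S|^{sL^2}$.

Put $\delta_c=(c,c^2)$ for $c\in[s]$. For $x\in S^*$, consider the following equations in $v\in\fq^n$, one for each $z'\in[L+s^2]^2$:
\begin{equation}
\label{system}
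\sum_{(z,c):\,z+\delta_c=z'}H_{x^c_z}\,v_z=0 .
\end{equation}
These are at most $r$ scalar equations, and $n-r=m$. So their solution space contains an $m$-space $C_x$.

Suppose that $y\in S^*\setminus\{x\}$ and that all columns of $y-x$ lie in $C_x$. The coefficients of (\ref{system}) lie in $\fp$, so every $y^c-x^c$ is a solution. Choose $c$ with $v=y^c-x^c\ne0$. Among the $z$ with $v_z\ne0$, choose one that maximizes $f(z)=2cz_1-z_2$.

Consider the equation indexed by $z'=z+\delta_c$. A term with $c'\ne c$ involves the block $z+\delta_c-\delta_{c'}$. There $f$ takes the value $f(z)+(c-c')^2>f(z)$, so $v$ vanishes on that block. The equation thus reads $H_{x^c_z}(y^c_z-x^c_z)=0$, which is a contradiction.

By (\ref{contain}), the edges $(V(P,x),V(P,x)\oplus C_x)$ with $x\in S^*$ form an induced matching.
\end{IEEEproof}

\begin{theorem}
\label{exponent}
For fixed $q,t$, uniformly in $1\le m\le k-t$,
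\begin{align*}
\nu&=K^{h_p(\rho)}\,e^{O(k^{3/4}\sqrt{\log k})},\\
\Rcc&=K^{1-\rho-h_p(\rho)}\,e^{O(k^{3/4}\sqrt{\log k})}.
\end{align*}
Both error factors are $K^{o(1)}$.
\end{theorem}
\begin{IEEEproof}
Let $L=\lceil k^{1/4}\rceil$, $w=\lfloor(k-t)/L^2\rfloor$ and $\kappa=L^2/(L+s^2)^2$. Apply Lemma \ref{prime} with length $w$ and parameter $\kappa\rho$. Pad its matrices with zero rows so that they have $r_1=\lfloor\kappa\rho w\rfloor$ rows. Then $(L+s^2)^2r_1\le\rho L^2w\le r$, so Lemma \ref{align} applies. Concavity gives $h_p(\kappa\rho)\ge\kappa h_p(\rho)$, and so
\begin{align*}
\log_p\nu&\ge sL^2\big(w\kappa h_p(\rho)-O(\sqrt{w\log w})\big)\\
&\ge skh_p(\rho)-O(k^{3/4}\sqrt{\log k}).
\end{align*}
Theorem \ref{converse} and (\ref{params}) now give the estimate for $\nu$. The estimate for $\Rcc$ follows from (\ref{params}), (\ref{basic}) and Lemma \ref{cover}.
\end{IEEEproof}

\subsection{Serving Almost All Users in a Transmission}
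The sets above lie on a single sphere and contain a vanishing fraction of the users. When $m$ is somewhat below $k/2$, we can choose $C$ to be an error-correcting code. Every other point of the subfile then lies far outside the sphere, and the sphere can be thickened until it holds almost all users. The codes come from the Gilbert--Varshamov argument.

\begin{lemma}
\label{gv}
Suppose that $\fq^n$ has at most $q^{b/2}$ vectors of weight at most $\Delta$, and let $U\subseteq\fq^n$ be an $(m+b)$-space. Then at most a fraction $q^{-b/2}$ of the $m$-spaces of $U$ contain a nonzero vector of weight at most $\Delta$.
\end{lemma}
\begin{IEEEproof}
A nonzero vector of $U$ lies in a fraction $(q^m-1)/(q^{m+b}-1)\le q^{-b}$ of these $m$-spaces. Take a union bound.
\end{IEEEproof}

We also use the bounded differences inequality \cite{McD}. Suppose a function of $n$ independent variables changes by at most $d$ when one variable changes. Then it differs from its mean by at least $\tau$ with probability at most $2e^{-2\tau^2/(nd^2)}$.

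\begin{theorem}
\label{below}
For fixed $q,t$ there is $c_0>0$ such that the following holds for large $k$. If $m\ge1$ and $g=k/2-m\ge k^{3/4}\ln k$, then
\[
1\le\frac{\Rcc}{1-M/N}\le1+e^{-c_0\psi},\quad\text{where }\psi=\frac{g^4}{k^3\ln^2(k/g)}.
\]
In particular the ratio tends to $1$. If $m\le(\frac12-\varepsilon)k$ for a fixed $\varepsilon>0$, it is at most $1+K^{-c_1}$ for some $c_1=c_1(q,t,\varepsilon)>0$.
\end{theorem}
\begin{IEEEproof}
Let $Q=q^t$ and $\Lambda=\ln(k/g)$. Since $g<k/2$, we have $\Lambda>\ln2$ and
\begin{equation}
\label{psi}
\ln^2k\le\psi\le g^2/k\le g .
\end{equation}
Put
\[
L=\Big\lceil\frac{16Qk}g\Big\rceil,\quad w=\Big\lfloor\frac{k-g/2}L\Big\rfloor,\quad b=\Big\lceil\frac g2\Big\rceil,
\]
and let $n=Lw$ and $j=k-n$. Then $L=o(g)$ and $g/2\le j<g/2+L$. Split $[n]$ into levels $1,\dots,L$ of size $w$, and let $\theta_i$ be the level of $i$.

Identify $\fq^t$ with $\fp^s$ as an additive group. Reading the $s$ entries as base-$p$ digits gives a bijection $u:\fq^t\to\{0,\dots,Q-1\}$. Let $a^*$ be the element with all digits equal to $p-1$. Then
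\begin{equation}
\label{complement}
u(a)+u(a^*-a)=Q-1\quad\text{for all }a .
\end{equation}
For $x\in\fq^{n\times t}$ with rows $x_1,\dots,x_n$, define
\[
\cE(x)=\sum_i(\theta_i-u(x_i))^2 .
\]
Call two distinct coordinates $i,i'$ a \textit{pair} of $x$ if $x_i+x_{i'}=a^*$ and $\theta_i-u(x_i)=\theta_{i'}-u(x_{i'})$.

\textit{Step 1: most $x$ have $m+b$ disjoint pairs.} Let the class $(\theta,a)$ consist of the coordinates $i$ on level $\theta$ with $x_i=a$, and let $n_{\theta,a}$ be its size. Put
\[
Y(x)=\sum_{\theta\in[L]}\sum_a|n_{\theta,a}-w/Q| .
\]
The map $(\theta,a)\mapsto(\theta+Q-1-2u(a),a^*-a)$ is an involution of ${\mathbb Z}\times\fq^t$. Any two distinct coordinates in corresponding classes form a pair. Form as many disjoint pairs as possible, and count the coordinates left over.
\begin{itemize}
\item Classes whose image has level outside $[L]$ hold at most $2Qw\le g/8$ coordinates in total.
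\item Two distinct corresponding classes leave the difference of their sizes. These differences sum to at most $Y(x)$.
\item Each level has at most one class equal to its own image, and it leaves at most one coordinate.
\end{itemize}
If $Y(x)\le g/4$, the number of pairs is therefore at least
\[
\tfrac12\big(n-\tfrac38g-L\big)\ge m+\tfrac9{16}g-L\ge m+b .
\]
For uniform $x$ we have $\Ex Y\le LQ\sqrt{w/Q}=O(k/\sqrt g)=o(g)$. Changing one row changes $Y$ by at most $2$. Hence $\Pr(Y>g/4)\le2e^{-\Omega(g^2/k)}$.

\textit{Step 2: moving along the pairs increases $\cE$.} Let $Y(x)\le g/4$, and fix $m+b$ disjoint pairs of $x$. Let $U_x\subseteq\fq^n$ be spanned by the differences ${\bf e}_i-{\bf e}_{i'}$ of unit vectors over these pairs. It has dimension $m+b$.

Suppose all columns of $y-x$ lie in $U_x$. Then $y_i=x_i$ outside the pairs, and $y_i+y_{i'}=a^*$ on each pair. Put $d_i=u(y_i)-u(x_i)$. By (\ref{complement}), $d_i+d_{i'}=0$ on each pair, so $\sum_i(\theta_i-u(x_i))d_i=0$. Thus
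\begin{equation}
\label{energy}
\cE(y)-\cE(x)=\sum_id_i^2\ge|\{i:y_i\ne x_i\}| .
\end{equation}

\textit{Step 3: the tangent set.} Let $\Delta=\gamma g/\Lambda$, where $\gamma=\gamma(q)>0$ is small. There are at most $(eqk/\Delta)^\Delta$ vectors of weight at most $\Delta$ in $\fq^n$. The logarithm of this number is
\[
\frac{\gamma g}\Lambda\Big(\ln\frac{eq}\gamma+\Lambda+\ln\Lambda\Big)\le\gamma g\Big(2+\log_2\frac{eq}\gamma\Big).
\]
We fix $\gamma$ so that the right side is at most $\frac g4\ln q$. Then Lemma \ref{gv} applies. Define
\begin{align*}
S_0&=\{x:\ Y(x)\le g/4,\ |\cE(x)-\Ex\cE|\le\Delta/2\},\\
\cS&=\{V(P,x):\ P\text{ arbitrary},\ x\in S_0\}.
\end{align*}
For $V=V(P,x)\in\cS$, let $W_V=V\oplus U_x$. The subfiles between $V$ and $W_V$ correspond bijectively to the $m$-spaces $C$ of $U_x$, through $X=V\oplus C$.

Suppose every nonzero vector of $C$ has weight above $\Delta$. If $y\ne x$ and all columns of $y-x$ lie in $C$, then (\ref{energy}) gives $\cE(y)>\cE(x)+\Delta$, so $y\notin S_0$. By (\ref{contain}), $V\oplus C$ is tangent to $\cS$ at $V$. So $\cS$ is a $(\sigma,q^{-b/2},b)$-tangent set with $\sigma=|\cS|/K$.

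\textit{Step 4: $\sigma$ is close to $1$.} Changing one row of $x$ changes $\cE$ by at most $2QL=O(k/g)$. Hence
\[
\Pr(|\cE-\Ex\cE|>\Delta/2)\le2e^{-\Omega(\Delta^2g^2/k^3)}=2e^{-\Omega(\psi)} .
\]
The fraction of users that meet $\fq^n$ nontrivially is at most $(q^n-1)(Q-1)/(q^k-1)\le Qq^{-j}$. Together with Step 1 and (\ref{psi}), this gives $\sigma\ge1-e^{-\Omega(\psi)}$.

Finally, $k^2q^{-b/2}=e^{-\Omega(g)}$, so Theorem \ref{efficient} gives the stated bound. If $g\ge\varepsilon k$, then $\psi\ge\varepsilon^4k/\ln^2(1/\varepsilon)$, which proves the last claim.
\end{IEEEproof}

\subsection{The Binary Case at the Threshold}
For $q=2$ and $t=1$, the Hamming weight can take the place of $\cE$. This gives a sharper bound near $m=k/2$.

\begin{proposition}
\label{binary}
Let $q=2$, $t=1$ and $|k-2m|\le A\sqrt k$ for a constant $A$. Then $\Rcc=O_A(\log\log K)\,(1-\frac MN)$.
\end{proposition}
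\begin{IEEEproof}
Take $j=1$, $n=k-1$, $b=\lceil\sqrt k\,\rceil$ and $\Delta=\lfloor b/(2\log_2k)\rfloor$. At most $k^\Delta\le2^{b/2}$ vectors have weight at most $\Delta$. Let $S_0$ be the set of $x\in{\mathbb F}_2^n$ whose weight lies between $m+b$ and $m+b+\Delta$. These weights are within $O_A(\sqrt k)$ of $n/2$, so $S_0$ has density $\Omega_A(\Delta/\sqrt k)=\Omega_A(1/\log k)$.

For $x\in S_0$, let $U_x$ be spanned by $m+b$ unit vectors in the support of $x$. Adding to $x$ a vector of $U_x$ of weight above $\Delta$ takes its weight below $m+b$. By Lemma \ref{gv} and (\ref{contain}), the users $V(P,x)$ with $x\in S_0$ form an $(\Omega_A(1/\log k),2^{-b/2},b)$-tangent set. Now apply Theorem \ref{efficient}, noting that $K=2^k-1$.
\end{IEEEproof}

\section{Analysis of the Schemes}
\label{analysis}
We keep $q$ and $t$ fixed and let $k$ grow. Theorems \ref{converse} and \ref{below} give the threshold
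\[
\frac{\Rcc}{1-M/N}\to
\begin{cases}
1&\text{if }m\le\frac k2-k^{3/4}\ln k,\\
\infty&\text{if }(m-\frac k2)/\sqrt k\to\infty .
\end{cases}
\]
In the first case our scheme asymptotically meets the bound $R\ge1-\frac MN$. No scheme with the same cache size can improve on it by more than a factor $1+o(1)$, whatever its caches, delivery or subpacketization.

The main regime of \cite{Kri} lies at the threshold. If $k-2m$ is constant, then $\rho=\frac12+O(1/k)$, and Theorem \ref{exponent} gives
\[
\Rcc=K^{-1/2+o(1)} .
\]
Since $1-\frac MN=\Theta(K^{-1/2})$, this exponent is also optimal among all schemes with the same cache size.

Next let $\rho$ tend to a limit in $(0,1)$. By concavity,
\[
h_p(\rho)\ge\min(2\rho,1)>\rho .
\]
So the best clique cover improves on the rate $\Theta(K^{1-2\rho})$ by a power of $K$. Table \ref{tab2} gives some exponents. They do not depend on $t$ or on the degree of $\fq$ over $\fp$.

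\begin{table}
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|c|c|c|}
\hline
$\rho$ & $1-\frac MN$ & Rate in \cite{Kri} & $\Rcc$\\
\hline
$1/10$ & $-0.100$ & $0.800$ & $0.431$\\
$1/4$ & $-0.250$ & $0.500$ & $-0.061$\\
$1/3$ & $-0.333$ & $0.333$ & $-0.252$\\
$1/2$ & $-0.500$ & $0$ & $-0.500$\\
$2/3$ & $-0.667$ & $-0.333$ & $-0.667$\\
\hline
\end{tabular}
\caption{Limiting exponents of $K$ in characteristic $2$.}
\label{tab2}
\end{table}

The delivery of \cite{Kri} has bounded rate only when the uncached fraction is $O(K^{-1/2})$. By Theorem \ref{exponent}, $\Rcc$ tends to zero whenever the limit of $\rho+h_p(\rho)$ exceeds $1$. For even $q$ this holds already with uncached fraction $K^{-0.228+o(1)}$. For fixed $0<\rho<\frac12$, the uniform distribution on $\{0,\dots,\lfloor2\rho(p-1)\rfloor\}$ shows that $h_p(\rho)\to1$ as $p\to\infty$. Hence, for each fixed $0<\varepsilon<1$ and each fixed field of large enough characteristic, the caches of \cite{Kri} support a vanishing rate with uncached fraction $K^{-\varepsilon+o(1)}$.

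\begin{remark}
For $t=1$ the results have a geometric meaning. Call $S\subseteq\fq^n$ $m$-isolated if each of its points lies on an affine $m$-flat containing no other point of $S$. The complement of $S$ is the analogue for $m$-flats of a weak Nikodym set \cite{HPVZ}. The construction in Lemma \ref{align} is affine. So, for fixed $q$, the largest $m$-isolated set has size $q^{nh_p(1-m/n)+o(n)}$.
\end{remark}

\section{Conclusion}
\label{conclusion}
For fixed $q$ and $t$, we have found the exponent of the best clique cover rate for the projective geometry caching scheme, for every $m$. For $m\le k/2-k^{3/4}\ln k$ we have found the rate itself up to a factor $1+o(1)$. Our lower bound above the threshold applies only to clique covers, and we make no claim there about other kinds of delivery.

Three questions remain. First, we locate the threshold only between $k/2-k^{3/4}\ln k$ and $k/2+O(\sqrt k)$. In particular, we do not know whether $\Rcc=O(1/\sqrt K)$ for constant $k-2m$. Second, our covers are random and our estimates need large $k$, so explicit covers for a moderate number of users would be of interest. Third, our arguments do not cover the case where $t$ grows linearly with $k$.

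\appendices
\section{Proof of Lemma \ref{variance}}
\label{appvar}
We use the standard commutation relation between inclusion matrices. Write $\qn a=(q^a-1)/(q-1)$. For $0\le i<n$, let $J_i$ be the inclusion matrix with rows indexed by the $i$-spaces of $\fq^n$ and columns by the $(i+1)$-spaces. Two distinct $i$-spaces span an $(i+1)$-space exactly when they meet in an $(i-1)$-space. So, for $i\ge1$,
\[
J_iJ_i^{T}=J_{i-1}^{T}J_{i-1}+(\qn{n-i}-\qn i)I .
\]
Put $\tau_i=q\qn i\qn{n-i-1}$, so that $\tau_i-\tau_{i-1}=\qn{n-i}-\qn i$. We claim that $\|J_i^Tf\|^2\le\tau_i\|f\|^2$ for every real vector $f$ with sum zero. This is trivial for $i=0$. The maps $J_{i-1}$ and $J_{i-1}^T$ send vectors of sum zero to vectors of sum zero. Their restrictions to these vectors are adjoint, and so have the same norm. The claim follows by induction from the displayed identity.

Given a function on the $i$-spaces, average it over the $i$-spaces of each $(i+1)$-space. This is the map $J_i^T/\qn{i+1}$. There are $\qn{n-i}/\qn{i+1}$ times as many $(i+1)$-spaces as $i$-spaces. So averaging preserves the mean and multiplies the variance by at most
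\[
\frac{q\qn i\qn{n-i-1}}{\qn{i+1}\qn{n-i}}\le\frac1q .
\]
The function $Z$ arises from the indicator of $\Omega$ by $b$ such steps. That indicator has mean $\eta$ and variance at most $\eta$, which proves the lemma.

\section{Proof of Lemma \ref{partitions}}
\label{apppart}
The vector $\pi$ is a nonnegative combination of the indicator vectors of the sets $[i]$ with $i\le d$. It is enough to find weights for each of these. We use induction on $i+d$; the case $i=0$ is trivial.

Suppose $2i\ge d$. For each $a$ with $d-i\le a\le i$, add weight $\frac12$ to the partition with parts $a$ and $d-a$, dropping a zero part. Every nonzero value from $d-i$ to $i$ then has total multiplicity $1$. What remains is the indicator of $[i']$ with $i'=\max(d-i-1,0)<i$, and induction applies.

Suppose $0<2i<d$. Then $d_1=i+1$ and $d_2=d-i-1$ both lie between $i$ and $d-1$. By induction, the indicator of $[i]$ has weights on the partitions of $d_l$ for $l=1,2$. These weights have total $\tau/d_l$, where $\tau=i(i+1)/2$. After normalization they give a random partition of $d_l$ with parts in $[i]$, in which each $a\in[i]$ has expected multiplicity $d_l/\tau$. Joining the two random partitions gives a random partition of $d$ in which each $a\in[i]$ has expected multiplicity $d/\tau$. Its distribution, multiplied by $\tau/d$, gives the required weights.

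\begin{thebibliography}{99}
\bibitem{MaN}
M. A. Maddah-Ali and U. Niesen, ``Fundamental limits of caching'', IEEE Trans. Inf. Theory, Vol. 60, No. 5, 2014.
\bibitem{YCTC}
Q. Yan, M. Cheng, X. Tang and Q. Chen, ``On the placement delivery array design for centralized coded caching scheme'', IEEE Trans. Inf. Theory, Vol. 63, No. 9, 2017.
\bibitem{SZG}
C. Shangguan, Y. Zhang and G. Ge, ``Centralized coded caching schemes: A hypergraph theoretical approach'', arXiv:1608.03989.
\bibitem{YTCC}
Q. Yan, X. Tang, Q. Chen and M. Cheng, ``Placement delivery array design through strong edge coloring of bipartite graphs'', IEEE Commun. Letters, Vol. 22, No. 2, 2018.
\bibitem{AMS}
N. Alon, A. Moitra and B. Sudakov, ``Nearly complete graphs decomposable into large induced matchings and their applications'', J. Eur. Math. Soc., Vol. 15, 2013.
\bibitem{STD}
K. Shanmugam, A. M. Tulino and A. G. Dimakis, ``Coded caching with linear subpacketization is possible using Ruzsa-Szem\'eredi graphs'', Proc. IEEE ISIT, 2017.
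\bibitem{Kri}
P. Krishnan, ``Coded caching via line graphs of bipartite graphs'', Proc. IEEE ITW, 2018; arXiv:1805.08955.
\bibitem{CKSB}
H. H. S. Chittoor, P. Krishnan, K. V. Sushena Sree and Bhavana MVN, ``Subexponential and linear subpacketization coded caching via projective geometry'', arXiv:2001.00399.
\bibitem{HPVZ}
Z. Hunter, C. Pohoata, J. Verstraete and S. Zhang, ``Large point-line matchings and small Nikodym sets'', arXiv:2601.19879.
\bibitem{BlM}
A. Blokhuis and G. E. Moorhouse, ``Some $p$-ranks related to orthogonal spaces'', J. Algebraic Combin., Vol. 4, 1995.
\bibitem{GKS}
A. Guo, S. Kopparty and M. Sudan, ``New affine-invariant codes from lifting'', Proc. ITCS, 2013.
\bibitem{Nor}
S. Norin, ``A distribution on triples with maximum entropy marginal'', Forum Math. Sigma, Vol. 7, 2019.
\bibitem{Peb}
L. Pebody, ``Proof of a conjecture of Kleinberg-Sawin-Speyer'', Discrete Analysis, 2018.
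\bibitem{KSS}
R. Kleinberg, W. Sawin and D. Speyer, ``The growth rate of tri-colored sum-free sets'', Discrete Analysis, 2018.
\bibitem{StS}
H. J. Straight and P. Schillo, ``On the problem of partitioning $\{1,\dots,n\}$ into subsets having equal sums'', Proc. Amer. Math. Soc., Vol. 74, 1979.
\bibitem{Beh}
F. A. Behrend, ``On sets of integers which contain no three terms in arithmetical progression'', Proc. Nat. Acad. Sci. USA, Vol. 32, 1946.
\bibitem{CaJ}
V. R. Cadambe and S. A. Jafar, ``Interference alignment and degrees of freedom of the $K$-user interference channel'', IEEE Trans. Inf. Theory, Vol. 54, No. 8, 2008.
\bibitem{McD}
C. McDiarmid, ``On the method of bounded differences'', Surveys in Combinatorics, Cambridge University Press, 1989.
\end{thebibliography}
\end{document}
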